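# Minimal Penalty for the Segmentation of Exponential Family Distributions with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider penalized-likelihood segmentation in an exponential family with $d$ parameters, and ask how $d$ and the length of the sequence combine in the smallest admissible penalty. Change-points lie on a grid of $N$ cells, whose length is bounded below through a cumulant condition (which is void for Gaussian means). Let $L=\log(N/K)$. On data without change, the best fit with $K$ segments gains
$$\beta(d,L)=\inf_{0<\sigma<2}\frac1\sigma\Big(L-\frac d2\sum_{j\ge1}\log(1-\sigma2^{-j})\Big)$$
in log-likelihood per segment, up to $o_P(L+\sqrt{dL})$, as $K,L\to\infty$ and uniformly in $d$. For $d\gg L$ this is $d/2+(1+o(1))\sqrt{dL/3}$. The same function gives the sharp threshold for false detection. It also gives the minimal penalty for a Hellinger oracle inequality, under an exponential moment condition and for cells of length at least $d+\log N$. When $d/L$ has a positive or infinite limit, the spurious segments have a hierarchy of lengths like the gaps of a Cantor set, which we compute. The results cover categorical variables with a growing alphabet and the joint segmentation of many profiles.

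## 1. Introduction

Penalized likelihood is a standard way of choosing the number of segments in a change-point model. One observes independent variables
$$Y_t\sim\mathcal G(\theta_t),\qquad 1\le t\le n,$$
where $\mathcal G$ is an exponential family and $\theta_t\in\mathbb R^d$ is modeled as piecewise constant. Often $d$ is not small compared with $\log n$. This happens for a sequence of codons, or when many profiles are segmented jointly.

Cleynen and Lebarbier [7] prove an oracle inequality in this model with a penalty of order $dL$ per segment, where $L$ is the logarithm of the average segment length. They then compare the constants that two different proofs give for categorical variables. This suggests asking for the smallest possible penalty, as a function of both $d$ and $L$.

Minimal penalties were introduced by Birgé and Massart [5]; see the survey [2], and [10, 12] for Gaussian segmentation. For $d$-dimensional Gaussian means, the general theorem of [5] allows any penalty slightly above $d/2+\sqrt{dL}+L$ per segment. A threshold of that form is used in [13] to test for one change. The detection rate $\sqrt{dL}+L$ is shown in [11] to be optimal up to constants. For univariate means, [15] proves consistency with a penalty slightly above $\log n$ per change, and [14] obtains optimal rates with a multiscale penalty. We know of no earlier result giving the exact threshold when $d$ grows.

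We show that this threshold is the function $\beta$ above. One might expect it to be set by isolated outlying segments, each chosen among $e^L$ positions. When $d$ is at least of order $L$, the likelihood does better than that. It spends only part of this freedom on short segments. With the rest it finds two of them whose gap also has a large likelihood ratio, then two such pairs, and so on. This sharing of entropy between levels is reminiscent of Derrida's generalized random energy model [8]. Here the tree is not given, and most of the work lies in showing that the balanced one is the best.

Section 2 describes the procedure and states the results. Section 3 contains the exponential bounds, and Section 4 the proofs of the theorems. The assumptions are checked for classic laws in Section 5, and the constants are compared in Section 6.

## 2. Model selection procedure

### 2.1. Penalized maximum-likelihood estimator

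Let $\mathcal G(\theta)$ have density $\exp(\theta\cdot T(y)-A(\theta))$ in minimal form, with natural parameter space $\Theta\subset\mathbb R^d$. Let $\nu$ be a subset of the interior of $\Theta$.

We cut the $n=N\ell$ observations into $N$ cells of length $\ell$, and $\mathcal M_n$ is the set of all partitions into segments built on this grid. Positions are counted in cells: the segment $J=(i,i']$ consists of the cells $i+1,\dots,i'$, and $|J|=i'-i$.

For $m\in\mathcal M_n$, let $\mathcal S_m$ be the set of sequences $u=(\mathcal G(\theta_t))_t$ that are constant on the segments of $m$. Let $\mathcal S_m(\nu)$ be the subset with parameters in $\nu$. Put
$$\gamma(u)=\sum_t\big(A(\theta_t)-\theta_t\cdot T(Y_t)\big),\qquad \gamma_m=\inf_{\mathcal S_m}\gamma,\qquad \hat m\in\arg\min_m\{\gamma_m+\mathrm{pen}(m)\}.$$
The estimator $\tilde s$ minimizes $\gamma$ on $\mathcal S_{\hat m}$. If there is no minimizer, we take an element with $\gamma(\tilde s)\le\gamma_{\hat m}+1$, or any element if $\gamma_{\hat m}=-\infty$.

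The true sequence of distributions is $s$. We write $\mathrm{KL}$ and $h^2$ for the Kullback–Leibler divergence and the squared Hellinger distance $1-\int\sqrt{pq}$, both summed over $t$.

When the observations in $J$ have law $\mathcal G(\theta)$, their log-likelihood ratio is
$$G(J)=\sup_{\theta'\in\Theta}\ \sum_{t\text{ in }J}\big[(\theta'-\theta)\cdot T(Y_t)-A(\theta')+A(\theta)\big].$$
We use two hypotheses, in which $c_p$ is the $p$th cumulant under $\mathcal G(\theta)$.

**(H1)** There is $\kappa\ge0$ such that $\ell\ge\kappa^2(d+\log N)^2$ and, for all $\theta\in\nu$, $v\in\mathbb R^d$ and $p\ge3$,
$$|c_p(v\cdot T)|\le\tfrac12\,p!\,\kappa^{p-2}\,c_2(v\cdot T)^{p/2}.$$

**(H2)** There is $a>0$ such that $\mathbb E_\theta\, e^{aG(J)}\le e^d$ for all $\theta\in\nu$ and all $J$.

The cumulant condition comes from [9], and is used coordinatewise in [7]. The condition on $\ell$ corresponds to the minimal length $\Gamma\log^2n$ of [7]. Hypothesis (H2) is needed only in Theorem 2.1(i).

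### 2.2. Main results

Let $\psi(t)=-\frac12\log(1-t)$ and $\Psi(\sigma)=\sum_{j\ge1}\psi(\sigma2^{-j})$. Define
$$\beta(d,L)=\inf_{0<\sigma<2}\frac{L+d\,\Psi(\sigma)}{\sigma},\qquad \Delta=\Delta(d,L)=L+\sqrt{dL}.$$
If $d/L\to0$, then $\beta\sim L/2$. Since $\Psi(\sigma)=\sigma/2+\sigma^2/12+O(\sigma^3)$,
$$\beta(d,L)=\frac d2+\sqrt{\frac{dL}3}+O(L)\qquad\text{if }d/L\to\infty .$$

Put $\varphi(t)=t\psi'(t)-\psi(t)$, $y_j=d\varphi(\sigma2^{-j})$ and $g_j=d\psi'(\sigma2^{-j})$. For $L>0$, differentiation shows that the minimizer $\sigma=\sigma(d,L)$ is unique, and that at this point
$$\sum_{j\ge1}y_j=L,\qquad \beta(d,L)=\sum_{j\ge1}2^{-j}g_j. \tag{1}$$
We shall also use
$$d\sigma^2\le12L,\qquad \Delta/6\le L/\sigma\le\beta-d/2\le2\Delta. \tag{2}$$
The first inequality comes from $\varphi(t)\ge t^2/4$, and with $\sigma<2$ it gives the second. The third follows from $\Psi(x)\ge x/2$. For the last, evaluate the infimum at $\min(1,\sqrt{L/d})$ and use $\Psi(x)\le x/2+x^2/6$ on $[0,1]$.

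We call $s$ *constant* if all observations have the same law $\mathcal G(\theta)$, with $\theta\in\nu$.

**Theorem 2.1 (minimal penalty).** *Assume (H1) and let $0<\varepsilon<1$.*

*(i) Under (H2), there are $C_1,C_2,N_0$, depending only on $\varepsilon$ and $a$, with the following property. If $N\ge N_0$ and, for all $m$,*
$$\mathrm{pen}(m)\ge(1+\varepsilon)\,|m|\,\beta\big(d,\log(N/|m|)+C_1\big),$$
*then for independent observations with arbitrary distributions $s$,*
$$\mathbb E\,h^2(s,\tilde s)\le C_2\inf_{m\in\mathcal M_n}\Big\{\inf_{u\in\mathcal S_m(\nu)}\mathrm{KL}(s,u)+\mathrm{pen}(m)\Big\}.$$

*(ii) Let $C_1\ge0$ be arbitrary. Suppose that $s$ is constant, that $\ell\ge d+\log N$, and that for all $m$,*
$$0\le\mathrm{pen}(m)\le(1-\varepsilon)\,|m|\,\beta\big(d,\log(N/|m|)+C_1\big).$$
*Then $\mathbb E\,h^2(s,\tilde s)\ge c\,dN$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\varepsilon$ and $C_1$.*

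In case (ii), an oracle inequality would bound the risk by a multiple of $d+\log N$, so none can hold.

The next two theorems are more precise, since they identify $\beta-d/2$ to first order. All limits are taken along arbitrary sequences of problems satisfying (H1): the family, $d$, $\theta$ and $\ell$ may vary with $N$. For constant $s$, put
$$W(m)=\gamma(s)-\gamma_m=\sum_{J\in m}G(J),\qquad W_K=\max_{|m|=K}W(m).$$

**Theorem 2.2 (maximal overfit).** *Assume (H1), with $s$ constant. If $K\to\infty$ and $L=\log(N/K)\to\infty$, then*
$$W_K/K=\beta(d,L)+o_P(\Delta).$$

**Theorem 2.3 (false detection).** *Assume (H1), with $s$ constant. Let $L=\log N\to\infty$ and $\mathrm{pen}(m)=\lambda|m|$, and fix $0<\varepsilon<1$.*

- *If $\lambda\ge\beta(d,L)+\varepsilon\Delta$, then $\mathbb P(|\hat m|=1)\to1$.*
- *If $\lambda\le\beta(d,L)-\varepsilon\Delta$, then $\mathbb P(|\hat m|\ge N^{\varepsilon/5})\to1$.*

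When $d/L$ has a limit in $(0,\infty]$, (1) shows that $\sigma$ has a limit in $[0,2)$. Each $y_j/L$ then has a limit $v_j>0$. Set $\omega_j=v_1+\dots+v_{j-1}$, with $\omega_1=0$.

**Theorem 2.4 (lengths of the spurious segments).** *In the setting of Theorem 2.2, suppose that $d/L$ has a limit in $(0,\infty]$. Let $\hat m_K$ be a maximum-likelihood partition with $K$ segments. Then, weakly in probability,*
$$\frac1K\sum_{J\in\hat m_K}\delta_{(\log|J|)/L}\ \longrightarrow\ \sum_{j\ge1}2^{-j}\delta_{\omega_j}.$$

**Remark 2.5.** If $d/L\to\infty$, then $v_j=3\cdot4^{-j}$ and $\omega_j=1-4^{1-j}$. So half of the segments have $(N/K)^{o(1)}$ cells, a quarter have $(N/K)^{3/4+o(1)}$, an eighth have $(N/K)^{15/16+o(1)}$, and so on.

## 3. Exponential bounds

Put $D=d+\log N$ and $r=B\sqrt D$. We take $B=8$, except in the proof of Theorem 2.1(i), where $B=\max(8,\sqrt{8/a})$. Constants $c,C$ depend only on $B$, and $C_\varepsilon$ also depends on $\varepsilon$. We assume that $N$ exceeds a constant depending on $B$. In this section $s$ is constant.

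### 3.1. Control of $G(J)$

Let $X_i$ be the sum of the sufficient statistics in cell $i$, centered and linearly normalized to have identity covariance. Put
$$S_J=\sum_{i\in J}X_i,\qquad \zeta=S_J/\sqrt{|J|},\qquad Z=Z(J)=\|\zeta\|.$$
Let $\Lambda$ be the log-Laplace transform of $\zeta$, so that $G(J)=\sup_z\{z\cdot\zeta-\Lambda(z)\}$. Let $\mathbb P_z$ have density $e^{z\cdot\zeta-\Lambda(z)}$ with respect to $\mathbb P$.

**Lemma 3.1.** *For $\|z\|\le3r$,*
$$\big|\Lambda(z)-\tfrac12\|z\|^2\big|\le\|z\|^3/D,\qquad \mathbb E_z\big(Z^2-d-\|z\|^2\big)^2\le C(d+\|z\|^2).$$
*Moreover $\big|\sqrt{2G(J)}\wedge r-Z\wedge r\big|\le C$.*

*Proof.* By (H1), for $p\ge3$ the $p$th cumulant of $\zeta$ in a unit direction is at most $\frac12p!D^{2-p}$ in absolute value. By Banach's theorem [3], a symmetric multilinear form on Euclidean space attains its norm on the diagonal. Hence the norm of the $j$th derivative of $\Lambda(z)-\|z\|^2/2$ is at most the $j$th derivative of $x^3/(2(D-x))$ at $x=\|z\|\le D/2$.

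This gives the first bound. For $\mu=\nabla\Lambda(z)$ and $\Sigma=\nabla^2\Lambda(z)$ it also gives
$$\|\mu-z\|\le C\|z\|^2/D,\qquad\|\Sigma-\mathrm{Id}\|\le C\|z\|/D,\qquad\|\nabla^4\Lambda(z)\|\le C/D^2.$$
Therefore $|\mathbb E_zZ^2-d-\|z\|^2|\le C\|z\|$ and $\mathrm{Var}_z(\mu\cdot\zeta)\le C\|z\|^2$. Also
$$\mathrm{Var}_z\|\zeta-\mu\|^2=2\,\mathrm{tr}\,\Sigma^2+\sum_{i,j}\partial_i^2\partial_j^2\Lambda(z)\le Cd.$$
The second bound follows.

Finally put $\alpha=6r/D\le1/6$. On the ball of radius $3r$, $\Lambda(z)$ lies between $(1-\alpha)\|z\|^2/2$ and $(1+\alpha)\|z\|^2/2$. If $Z\le r$, the concave function $z\cdot\zeta-\Lambda(z)$ is negative on the boundary of this ball. Its maximum is then attained inside, and
$$Z^2/(1+\alpha)\le2G(J)\le Z^2/(1-\alpha).$$
If $Z>r$, then $2G(J)\ge r^2/(1+\alpha)$. In both cases the difference in the last claim is at most $\alpha r=6B^2$. ∎

Define the rate function $I$, and the *score* $R(J)$ of a segment, by
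$$I(g)=\sup_{0\le t<1}\{tg-d\psi(t)\},\qquad \bar G(J)=G(J)\wedge \tfrac12r^2,\qquad R(J)=I(\bar G(J)).$$
Note that $I(g_j)=y_j$.

Let $f(\rho)=\sqrt{I(\rho^2/2)}$ for $\rho\ge0$, and $f(\rho)=0$ for $\rho<0$. This function vanishes up to $\sqrt d$. Beyond that point $f^2=\frac12(\rho^2-d)-d\log(\rho/\sqrt d)$, whose derivative lies between $\rho-\sqrt d$ and $2(\rho-\sqrt d)$. So $f$ is nondecreasing and $\sqrt2$-Lipschitz, and
$$(\rho-\sqrt d)_+\le\sqrt2f(\rho),\qquad \big|\sqrt{R(J)}-f(Z\wedge r)\big|\le C. \tag{3}$$

**Lemma 3.2.** *For $\sqrt d\le\rho\le r$,*
$$\big|\log\mathbb P(Z\ge\rho)+f(\rho)^2\big|\le C(1+f(\rho)).$$

*Proof.* Take $\sqrt d\le\rho\le2r$, and put $\eta^2=\rho^2-d$ and $t=\eta^2/\rho^2$. By (3), $\eta^3/D\le Cf(\rho)$.

Let $\Phi(x)=\mathbb Ee^{xU_1}$, with $U$ uniform on the unit sphere. In terms of rising factorials,
$$\Phi(x)=\sum_{p\ge0}\frac{(x^2/4)^p}{p!\,(d/2)_p},\qquad e^{d\psi(t)}=\sum_{p\ge0}\frac{(d/2)_p\,t^p}{p!}.$$
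The Cauchy–Schwarz inequality gives $\Phi(x)e^{d\psi(t)}\ge e^{x\sqrt t}$. In particular $\Phi(\eta\rho)\ge e^{\eta^2/2+f(\rho)^2}$. Averaging $e^{\Lambda(z)}$ over $\|z\|=\eta$ gives $\mathbb E\,\Phi(\eta Z)\le e^{\eta^2/2+Cf(\rho)}$. Markov's inequality now proves the upper bound.

For the lower bound, let $\mathbb Q$ be the uniform mixture of the $\mathbb P_z$ over $\|z\|=\eta$. Since $|Z-\rho|\le|Z^2-\rho^2|/\rho$, Lemma 3.1 gives a constant $C_0$ with $\mathbb Q(|Z-\rho|\le C_0)\ge1/2$.

The norm $\chi_d$ of a standard Gaussian vector satisfies $\mathbb E\,\Phi(\eta\chi_d)=e^{\eta^2/2}$. Hence, on $\{Z\le\rho+C_0\}$,
$$\frac{d\mathbb Q}{d\mathbb P}\le\Phi(\eta Z)\,e^{-\eta^2/2+Cf(\rho)}\le\frac{e^{Cf(\rho)}}{\mathbb P(\chi_d\ge\rho+C_0)}.$$
It follows that $\mathbb P(Z\ge\rho-C_0)\ge\frac12e^{-Cf(\rho)}\,\mathbb P(\chi_d\ge\rho+C_0)$.

The density of $\chi_d$ at $x\ge\sqrt d$ equals $(\sqrt d/x)e^{-f(x)^2}$ times its value at $\sqrt d$. That value is bounded below by Stirling's formula, and $x/\sqrt d\le1+\sqrt2f(x)$. To conclude, integrate over $[\rho+C_0,\rho+C_0+1]$, replace $\rho$ by $\rho+C_0$, and use that $f$ is Lipschitz. ∎

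Since $f(r/2)^2\ge4.5\log N$, the event
$$\Omega=\{Z(J)\le r/2\text{ for all }J\}$$
has probability tending to one. On $\Omega$ we have $G=\bar G$, and the maximum-likelihood estimator exists on every segment.

### 3.2. Control of overlapping segments

Put $M(J)=\|S_J\|^2-d|J|$. By Lemma 3.1, $\mathbb E\,M(J)^2\le Cd|J|^2$.

**Lemma 3.3.** *Fix a cell, an integer $q\ge1$ and $\varepsilon>0$. The probability that some $J$ containing this cell has $|J|\le2^q$ and $R(J)\ge y$ is at most $C_\varepsilon\, q\,e^{-(1-\varepsilon)y}$.*

*Proof.* Let $\varepsilon\le1/10$. By (3), it suffices to bound the probability of $\max Z(J)\ge\rho$ by $C_\varepsilon qe^{-(1-9\varepsilon)f(\rho)^2}$ for $\sqrt d\le\rho\le r$, and then to rescale $\varepsilon$.

For each $p\le q$, divide the segments with $2^p\le|J|<2^{p+1}$ into $O(\varepsilon^{-2})$ classes, within which each endpoint varies by at most $\varepsilon2^p$. Fix a class, let $J^+$ be its union, and put $k=|J^+|$. Within the class, $Z(J)\ge\rho$ implies
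$$M(J)\ge x_0:=(1-2\varepsilon)k(\rho^2-d).$$

We follow Ottaviani's stopping argument. Suppose that $M(J)\ge x$ with $x\le k\rho^2$, and extend $J$ on one side to $J'\subset J^+$. Then
$$M(J')=M(J)+2S_J\cdot S_{J'\setminus J}+M(J'\setminus J).$$
Condition on the cells outside $J'\setminus J$. By Chebyshev's inequality, with probability at least $1/2$,
$$M(J')\ge M(J)-4\sqrt k\,\|S_J\|-Ck\sqrt d\ \ge\ x-C'k\rho.$$
The last step uses $\|S_J\|^2\le M(J)-x+2k\rho^2$, which implies $4\sqrt k\|S_J\|\le M(J)-x+10k\rho$.

Apply this first to a member of the class with $M(J)\ge x_0$ and smallest right end, extending it to the right end of $J^+$. Then stop in the same way from right to left, among the segments having that right end. We obtain
$$\mathbb P\big(\max_{\rm class}Z(J)\ge\rho\big)\le4\,\mathbb P\big(M(J^+)\ge x_0-2C'k\rho\big).$$
The last event implies $Z(J^+)\ge\rho':=\rho-2\varepsilon(\rho-\sqrt d)-C$, and $f(\rho')\ge(1-4\varepsilon)f(\rho)-C$. Apply Lemma 3.2 and sum over the classes. ∎

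**Lemma 3.4.** *For segments $J_0\subset J_1$,*
$$\mathbb E\max_{J_0\subset J\subset J_1}\big(d/2-G(J)\big)_+\le C\sqrt d\,|J_1|/|J_0|.$$

*Proof.* The process $M(J)$ is a martingale in each endpoint as $J$ grows. Two applications of Doob's inequality, as in [6], give $\mathbb E\max M(J)^2\le16\,\mathbb EM(J_1)^2$. By Lemma 3.1,
$$(d/2-G(J))_+\le\sqrt d\,(\sqrt d-Z)_++C\sqrt d\le|M(J)|/|J_0|+C\sqrt d.\qquad∎$$

## 4. Proof of the main results

### 4.1. The tree of a segmentation

Let $Q_0=\{0,\dots,2^{q_0}-1\}$, with $N<|Q_0|\le2N$. Dyadic intervals are the sets obtained from $Q_0$ by repeated halving. Let $\tau\subset\{0,\dots,N\}$ have $k\ge2$ points, and put $L_k=\log(4N/k)$. Below, $J$ ranges over the $k-1$ segments between consecutive points of $\tau$.

Let $Q(J)$ be the smallest dyadic interval containing both ends of $J$. The map $J\mapsto Q(J)$ is a bijection onto the dyadic intervals both of whose halves meet $\tau$. Ordered by inclusion of the $Q(J)$, the segments form a binary tree. We write $J^\uparrow$ for the parent of $J$.

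Let $k'_J,k''_J\ge1$ be the numbers of points of $\tau$ in the two halves of $Q(J)$, and let $k_J=k'_J+k''_J$. The points in a half are either a single point or exactly the points in the dyadic interval of one child.

Suppose that $Q(J)$ is the $i$th dyadic interval of its size, counted outward from the middle of $Q(J^\uparrow)$. Put
$$w_J=\log i,\qquad w'_J=\log\big(|Q(J^\uparrow)|/|Q(J)|\big).$$
For the root, count from $0$ and use $Q_0$ in place of $Q(J^\uparrow)$. Then $w_J\le w'_J$. If $J$ is not the root, $Q(J)$ contains an end of $J^\uparrow$, so
$$(e^{w_J}-1)\,|Q(J)|\le|J^\uparrow|\le|Q(J^\uparrow)|. \tag{4}$$

An *upper set* is a set of nodes, possibly empty, that is closed under taking parents. Define
$$\mathcal E(\tau)=\max_{U\text{ upper}}\ \sum_{J\in U}\big(R(J)-w_J\big)\ \ge0.$$

**Proposition 4.1.** *Suppose that the data have law $u\in\mathcal S_m(\nu)$, and set $R(J)=0$ when $J$ is not contained in a segment of $m$. For each $\varepsilon>0$ there is a variable $\xi\ge0$ with $\mathbb Ee^\xi\le2$ such that, for all $\tau$,*
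$$\mathcal E(\tau)\le k(\varepsilon L_k+C_\varepsilon)+2\xi.$$

*Proof.* Take $\varepsilon\le1/4$. A *diagram* is a finite rooted tree in which each node has at most one left and one right child, and carries integer labels $q\ge1$, $i\ge1$ and $y\ge0$. A diagram *occurs* if it arises from a nonempty upper set of some $\tau$, with
$$2^q=|Q(J)|,\qquad i=e^{w_J},\qquad y=\lfloor R(J)\rfloor.$$

A diagram determines its dyadic intervals, from the root downward. If it occurs, there are disjoint segments, one for each node, with length at most $2^q$ and score at least $y$. Each contains the cell joining the two halves of its dyadic interval. The probability of this is at most
$$\prod_{\rm nodes}C_\varepsilon\,q\,e^{-(1-\varepsilon)y}.$$
This is an elementary case of disjoint occurrence (compare [4]). Order the nodes from left to right, and consider the first time by which segments for the first $p-1$ nodes can all be completed. It is a stopping time, and the $p$th segment must lie after it. Independence, Lemma 3.3 and induction give the product.

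Give each diagram the weight $\prod c_\varepsilon q^{-3}i^{-1-\varepsilon}e^{(1-2\varepsilon)y}$, where $c_\varepsilon$ is chosen so that
$$c_\varepsilon C_\varepsilon\sum_{q,i,y}q^{-2}i^{-1-\varepsilon}e^{-\varepsilon y}\le1/8.$$
There are at most $4^p$ tree shapes with $p$ nodes. So the total weight of the diagrams that occur has expectation at most $1$. Let $e^\xi$ be one plus this total weight.

Each diagram that occurs has weight at most $e^\xi$. Taking logarithms and dividing by $1-2\varepsilon$ gives
$$\mathcal E(\tau)\le\sum_J\big(6\varepsilon w_J+\varepsilon\log|Q(J)|+C_\varepsilon\big)+2\xi.$$
The $p$th largest dyadic interval has size at most $4N/p$, so $\sum_J\log|Q(J)|\le k(L_k+1)$. Moreover
$$\sum_Jw_J\le\log|Q_0|+2\sum_J\log|Q(J)|\le3k(L_k+1).$$
It remains to rescale $\varepsilon$. ∎

### 4.2. Upper bound on the overfit

Fix $0<\sigma<2$ and an integer $b\ge4$, and put $\mu_J=k_J\wedge b$. We record the slack in four inequalities, since it will yield Theorem 2.4:
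$$\begin{aligned}
\mathcal D_1&=\sum_J\big[\mu_JR(J)+d\mu_J\psi(\sigma/\mu_J)-\sigma\bar G(J)\big],\\
\mathcal D_2&=\sum_{p=1}^b\Big[\mathcal E(\tau)-\sum_{J:\,k_J\ge p}(R(J)-w_J)\Big],\\
\mathcal D_3&=\sum_J(w'_J-w_J)+\sum_{J:\,k_J=2}\log|Q(J)|,\\
\mathcal D_4&=\frac{d\sigma^2}{12}\sum_J\Big(\frac1{k'_J}+\frac1{k''_J}-\frac4{k_J}\Big).
\end{aligned}$$
Every summand is nonnegative. For $\mathcal D_1$ this is the definition of $I$, and for $\mathcal D_2$ it holds because $\{k_J\ge p\}$ is an upper set. Let $\mathcal D=\mathcal D_1+\dots+\mathcal D_4$.

**Proposition 4.2.** *If the parameter is constant on each segment of $\tau$, then*
$$\sigma\sum_J\bar G(J)+\mathcal D\le k\Big[L_k+d\Psi(\sigma)+\log b+3+\frac{d\sigma^2}b\Big]-\frac{d\sigma}2+b\,\mathcal E(\tau).$$

*Proof.* By the definitions,
$$\sigma\sum_J\bar G(J)+\mathcal D_1+\mathcal D_2=b\,\mathcal E(\tau)+\sum_J\mu_Jw_J+d\sum_J\mu_J\psi(\sigma/\mu_J). \tag{5}$$

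*Control of $\sum\mu_Jw_J$.* Consider
$$\Pi=\log2\sum_{Q\ne Q_0}\big(|\tau\cap Q|\wedge b\big),$$
where $Q$ ranges over dyadic intervals. The intervals with $Q(J)\subset Q\subsetneq Q(J^\uparrow)$ contribute $\mu_Jw'_J$. If $k_J=2$, the intervals strictly inside $Q(J)$ contribute $2\log|Q(J)|$. These families are disjoint, so $\sum\mu_Jw_J+\mathcal D_3\le\Pi$.

The intervals of size $2^q$ contribute at most $\min(k,b|Q_0|2^{-q})\log2$ to $\Pi$. Summing over $q\ge0$ gives
$$\sum_J\mu_Jw_J+\mathcal D_3\le k(L_k+\log b+3). \tag{6}$$

*Control of $\sum\mu_J\psi(\sigma/\mu_J)$.* We have $\Psi(2x)=\psi(x)+\Psi(x)$ and $\Psi''\ge1/6$. Apply Jensen's inequality to $\Psi(x)-x^2/12$ at the points $\sigma/k'_J$ and $\sigma/k''_J$, with weights $k'_J/k_J$ and $k''_J/k_J$. This gives
$$k_J\psi\Big(\frac\sigma{k_J}\Big)+\frac{\sigma^2}{12}\Big(\frac1{k'_J}+\frac1{k''_J}-\frac4{k_J}\Big)\le k'_J\Psi\Big(\frac\sigma{k'_J}\Big)+k''_J\Psi\Big(\frac\sigma{k''_J}\Big)-k_J\Psi\Big(\frac\sigma{k_J}\Big).$$
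Summed over the tree, the right side telescopes to $k\Psi(\sigma)-k\Psi(\sigma/k)$, which is at most $k\Psi(\sigma)-\sigma/2$.

Since $t/2\le\psi(t)\le t/2+t^2/2$ on $[0,1/2]$, replacing $k_J\psi(\sigma/k_J)$ by $\mu_J\psi(\sigma/\mu_J)$ adds at most $\sigma^2/b$ per node. Hence
$$d\sum_J\mu_J\psi(\sigma/\mu_J)+\mathcal D_4\le kd\,\Psi(\sigma)-d\sigma/2+kd\sigma^2/b. \tag{7}$$
Combine (5), (6) and (7). ∎

Now let $s$ be constant, let $L\to\infty$, and take $\sigma=\sigma(d,L)$. Proposition 4.1 gives $\mathcal E(\tau)/k=o_P(L)$, uniformly over all $\tau$ with $k\ge Ne^{-L}$. Choose a deterministic $b\to\infty$ so slowly that $b\,\mathcal E(\tau)/k$ is still uniformly $o_P(L)$, and $\log b=o(L)$. By Proposition 4.2, (2) and $\mathbb P(\Omega)\to1$, we have, uniformly over these $\tau$,
$$\sum_JG(J)+\mathcal D/\sigma\le k\,\beta(d,L)-d/2+k\,o_P(\Delta). \tag{8}$$

### 4.3. Proof of Theorem 2.2

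For the upper bound, apply (8) to the $k=K+1$ endpoints of a partition, and use $\beta-d/2\le2\Delta$.

For the lower bound, fix $0<\varepsilon<1$ and an integer $H\ge1$. Let $g_j,y_j$ be the numbers in (1) associated with $L'=(1-\varepsilon)L$. By (3), $\sqrt{2g_j}\le\sqrt d+\sqrt{2L}\le r/2$. So Lemmas 3.1 and 3.2 give, for every $J$,
$$\mathbb P(G(J)\ge g_j)\ge\pi_j:=e^{-y_j-C\sqrt L}.$$

*Construction of patterns.* A $0$-pattern is a grid point. A $j$-pattern is the union of two $(j-1)$-patterns, one entirely to the left of the other, such that the segment between them has $G\ge g_j$. An $H$-pattern thus has $2^H$ points, and $2^{H-j}$ segments of level $j$ for each $1\le j\le H$.

Let $p_j(x)$ be the probability that $x$ consecutive grid points contain a $j$-pattern. We claim that
$$p_j(2x)\ge\pi_j\,p_{j-1}(x)^2.$$
Among the first $x$ points, let $i$ be the smallest right end of a $(j-1)$-pattern. Among the last $x$ points, let $i'$ be the largest left end of one. Both exist with probability $p_{j-1}(x)^2$. The event that they take given values depends only on cells outside $(i,i']$, so it is independent of $G((i,i'])$. This proves the claim.

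Put $x_0=1$ and $x_j=2x_{j-1}\lceil4/\pi_j\rceil$. Disjoint windows are independent, so induction gives $p_j(x_j)\ge1/2$. By (1),
$$x_H\le10^He^{L'+CH\sqrt L}=o(e^L).$$
Hence $p_H(\lfloor e^L\rfloor)\to1$.

*Construction of the partition.* Let $K_H=\lfloor(K-1)2^{-H}\rfloor$. Cut $\{0,\dots,N-1\}$ into $2K_H+1\le K$ windows whose sizes differ by at most one. In each even-numbered window, choose as change-points an $H$-pattern if there is one, and the first $2^H$ points otherwise. Put the remaining change-points, fewer than $2^H$, at $1,2,\dots$.

A proportion $1-o_P(1)$ of the even windows contain a pattern. The segments that are not inside a pattern are of two kinds:

- single cells, taken from a deterministic list of at most $K$ cells;
- one segment for each odd window, which contains a fixed half of that window and lies within three consecutive windows.

By Lemma 3.4, the sum of $(d/2-G(J))_+$ over these segments is $O_P(K\sqrt d)=o_P(K\Delta)$. Therefore
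$$\frac{W_K}K\ge\frac d2+\sum_{j\le H}2^{-j}\Big(g_j-\frac d2\Big)-o_P(\Delta).$$
The $g_j$ decrease, so by (1) the sum is at least $(1-2^{-H})(\beta(d,L')-d/2)$. The definition of $\beta$ and the bound $\Psi(\sigma)\ge\sigma/2$ give
$$\beta(d,(1-\varepsilon)L)-d/2\ge(1-\varepsilon)\big(\beta(d,L)-d/2\big). \tag{9}$$
Let $H\to\infty$ and $\varepsilon\to0$, and use (2). ∎

### 4.4. Proof of Theorem 2.3

Let $m_0$ be the partition with one segment, and write $\beta=\beta(d,\log N)$. By Lemma 3.3, the segments containing the first or the last cell have scores that are uniformly $o_P(L)$. By (3), they satisfy $G(J)\le d/2+o_P(\Delta)$. Together with Lemma 3.4, this gives $W(m_0)=d/2+o_P(\Delta)$.

Let $m$ have $k\ge1$ change-points. If $k\ge2$, bound its inner segments by (8). If $k=1$, use $\beta\ge d/2$ instead. Uniformly in $m$,
$$W(m)-W(m_0)\le(|m|-1)\big(\beta+o_P(\Delta)\big). \tag{10}$$
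This proves the first claim.

For the second, put $x=\beta-\lambda\ge\varepsilon\Delta$ and $K=\lceil N^{\varepsilon/4}\rceil$. By Theorem 2.2, (9) and (2),
$$W_K-W(m_0)\ge(K-1)\big(\beta-\varepsilon\Delta/2-o_P(\Delta)\big).$$
So with probability tending to one, some partition improves the penalized criterion of $m_0$ by at least $(K-1)x/3$. By (10), the improvement made by $\hat m$ is at most $2x|\hat m|$. Hence $|\hat m|\ge(K-1)/6$, which exceeds $N^{\varepsilon/5}$ for large $N$. ∎

### 4.5. Proof of Theorem 2.4

Let $\tau$ be the set of endpoints of $\hat m_K$. Comparing (8) with Theorem 2.2 and using (2), we get
$$\mathcal D=o_P(KL),\qquad \mathcal E(\tau)=o_P(KL).$$
Let $\mathcal A_j=\{J:k_J=2^j\}$ for $j\ge1$, and let $\mathcal A_0=\tau$. Throughout, $j$ is fixed.

*The tree is balanced.* Since $\sigma$ stays away from $2$, (1) gives $L=O(d\sigma^2)$. The bound on $\mathcal D_4$ then reads
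$$\sum_J\frac{(k'_J-k''_J)^2}{k'_Jk''_Jk_J}=o_P(K).$$
A node with $k'_J\ne k''_J$ and $k'_J\wedge k''_J\le2^j$ contributes at least a positive constant depending on $j$. So there are $o_P(K)$ such nodes. It follows that $|\mathcal A_j|=2|\mathcal A_{j+1}|+o_P(K)$, and therefore
$$|\mathcal A_j|=2^{-j}K+o_P(K).$$
For $j\ge1$, all but $o_P(K)$ nodes of $\mathcal A_{j+1}$ have their children in $\mathcal A_j$.

*The scores are determined.* For $J\in\mathcal A_j$ with $j\ge1$, put $t=\sigma2^{-j}$ and $e_J=R(J)+d\psi(t)-t\bar G(J)$. The bound on $\mathcal D_1$ gives $\sum_{\mathcal A_j}e_J=o_P(KL)$. For any $t'\in(0,1)$ we have $t'\bar G(J)\le R(J)+d\psi(t')$, and so
$$\frac{e_J}t\ge\int_t^{t'}\frac{R(J)-d\varphi(x)}{x^2}\,dx.$$
Taking $t'=t/(1\pm\varepsilon)$ with $\varepsilon$ small yields $|R(J)-y_j|\le e_J/\varepsilon+O(\varepsilon L)$. Hence $\sum_{\mathcal A_j}|R(J)-v_jL|=o_P(KL)$.

*The scores match the weights.* The bounds on $\mathcal D_2$ and $\mathcal E(\tau)$ give $\sum_{k_J\ge p}(R(J)-w_J)=o_P(KL)$ for $p=2^j$ and for $p=2^j+1$. So $\sum_{\mathcal A_j}(R(J)-w_J)=o_P(KL)$.

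The set $\{k_J>2^j\}\cup\{J\in\mathcal A_j:R(J)>w_J\}$ is an upper set, so $\sum_{\mathcal A_j}(R(J)-w_J)_+=o_P(KL)$ as well. With the previous step and the bound on $\mathcal D_3$, we obtain
$$\sum_{J\in\mathcal A_j}\big(|w_J-v_jL|+|w'_J-v_jL|\big)=o_P(KL),\qquad\sum_{J\in\mathcal A_1}\log|Q(J)|=o_P(KL).$$

*The lengths.* We have $\log|Q(J^\uparrow)|=\log|Q(J)|+w'_J$. By induction on $j$, for every $\varepsilon>0$, all but $o_P(K)$ nodes of $\mathcal A_j$ satisfy $\big|\log|Q(J)|-\omega_jL\big|\le\varepsilon L$.

The same holds with $|J|$ in place of $|Q(J)|$. For $j=1$ this follows from $1\le|J|\le|Q(J)|$. For $j\ge2$ it follows from (4) applied to a child, since $v_{j-1}>0$. As $\sum_j2^{-j}=1$, the theorem follows. ∎

### 4.6. Proof of Theorem 2.1

**Part (i).** Here constants may depend on $\varepsilon$ and $a$. Fix $m$ and $u\in\mathcal S_m(\nu)$ with $\mathrm{KL}(s,u)<\infty$. Define $G$ and $R$ relative to $u$, as functions of the data.

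*Control of the truncated terms.* Let $\tau$ be the set of endpoints of a refinement of $m$. Put $\delta=\varepsilon/10$ and $\beta_k=\beta(d,L_k)$, and take
$$\sigma=\max\big(\sigma(d,L_k),\delta\big),\qquad b=\lceil2/\delta\rceil.$$
By (2) and $\Psi(\delta)\le\delta/2+\delta^2/6$,
$$\frac{L_k+d\Psi(\sigma)}\sigma\le\beta_k+\delta d,\qquad \frac{L_k}\sigma\le\beta_k,\qquad d\le2\beta_k.$$
Proposition 4.2, with Proposition 4.1 applied at accuracy $\delta/b$, gives
$$\sum_J\bar G(J)\le k\big((1+5\delta)\beta_k+C\big)+C\xi.$$
Since $\beta(d,L+2C)\ge\beta(d,L)+C$, there is $C_1\ge2$ such that
$$\sum_J\bar G(J)\le(1+\varepsilon/2)F(k)+C\xi,\qquad F(x)=x\,\beta\big(d,\log(N/x)+C_1\big).$$
On $(0,2N]$, $F$ is an infimum of increasing functions, and $F(x)/x$ decreases. So $F$ is nondecreasing and subadditive.

*Control of the large terms.* Let $V$ be the maximum of $\sum G(J)\mathbf 1\{G(J)>r^2/2\}$ over families of disjoint segments, each contained in a segment of $m$. By independence, (H2) and $ar^2\ge8D$,
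$$\mathbb E_u\,e^{aV/2}\le\big(1+e^{d-ar^2/4}\big)^{N^2}\le e.$$
Thus $\Xi=C\xi+V$ satisfies $\mathbb E_ue^{c\,\Xi}\le e$ for some $c>0$. The Donsker–Varadhan inequality gives
$$\mathbb E_s\,\Xi\le\big(\mathrm{KL}(s,u)+1\big)/c. \tag{11}$$

*Oracle inequality.* Let $m'$ be the common refinement of $m$ and $\hat m$, and put $W=\gamma(u)-\gamma_{m'}$. The partition $m'$ has at most $|m|+|\hat m|$ endpoints, so
$$W\le\frac{1+\varepsilon/2}{1+\varepsilon}\big(\mathrm{pen}(m)+\mathrm{pen}(\hat m)\big)+\Xi.$$
The definition of $\hat m$ gives $\mathrm{pen}(\hat m)\le W+\mathrm{pen}(m)$. Therefore $W\le C(\mathrm{pen}(m)+\Xi)$.

Let $u'\in\mathcal S_{m'}$ have as natural parameters the averages of those of $u$ and $\tilde s$. The Hellinger affinity of $\mathcal G(\theta)$ and $\mathcal G(\theta')$ is $e^{-x}$, where
$$x=\tfrac12A(\theta)+\tfrac12A(\theta')-A\big(\tfrac{\theta+\theta'}2\big). \tag{12}$$
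Using $1-e^{-x}\le x$ and $\gamma(\tilde s)\le\gamma(u)+\mathrm{pen}(m)+1$, we get
$$h^2(u,\tilde s)\le\tfrac12\gamma(u)+\tfrac12\gamma(\tilde s)-\gamma(u')\le W+\tfrac12\big(\mathrm{pen}(m)+1\big).$$
Finally $h^2(s,\tilde s)\le\mathrm{KL}(s,u)+2h^2(u,\tilde s)$ and $\mathrm{pen}(m)\ge1/2$. Take expectations, apply (11), and minimize over $u$ and $m$.

**Part (ii).** Theorem 2.2 holds along every sequence of problems. Moreover $\Delta\le6\beta$, and $\beta(d,L+C_1)\le(1+C_1/L)\beta(d,L)$. Hence there is $K_0=K_0(\varepsilon,C_1)$ such that, whenever $K\ge K_0$ and $N/K\ge K_0$,
$$W_K-\max_{|m|=K}\mathrm{pen}(m)\ge\varepsilon Kd/4$$
with probability at least $3/4$. Take $K=\lfloor N/K_0\rfloor$. For large $N$, with probability at least $1/2$, the event $\Omega$ holds and $W(\hat m)\ge\varepsilon Kd/4$.

It remains to compare the loss with $W(\hat m)$ on $\Omega$. For $J\in\hat m$, let $z$ be the maximizer found in Lemma 3.1, so that $\|z\|\le3r$. From $G(J)\le\|z\|Z$ and $Z^2\le4G(J)$ we get $\|z\|^2\ge G(J)/4$. The quantity (12), for the true and fitted parameters on $J$, satisfies
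$$\ell|J|\,x=\tfrac12\Lambda(z)-\Lambda(z/2)\in\big[\|z\|^2/16,\ \|z\|^2\big].$$
Since $\ell\ge D$, we have $x\le C$, and so $1-e^{-x}\ge cx$. Summing over the observations gives $h^2(s,\tilde s)\ge c\,W(\hat m)$, which proves (ii). ∎

## 5. Verification of the hypotheses for classic laws

| Family | $\kappa$ | $a$ |
|---|---|---|
| Gaussian $\mathcal N(\theta,\mathrm{Id}_d)$ | $0$ | $1/2$ |
| $d$ independent profiles from a one-parameter family | that of one profile | $1/3$ |
| Categorical, with $d+1$ probabilities all at least $p_{\min}$ | $8/\sqrt{p_{\min}}$ | $1/2$ |

**Gaussian means.** The cumulants of order $p\ge3$ vanish, and $2G(J)$ is $\chi^2_d$. So (H1) and (H2) hold with $\ell=1$.

**Independent profiles.** Let each coordinate of $\theta$ lie in a fixed compact subset of the interior of the one-dimensional parameter space. This covers Poisson and exponential profiles, and negative binomial profiles with known dispersion.

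Cauchy's estimates give a finite $\kappa$ for one profile. The same value works for the product, because cumulants add and $\sum|x_i|^p\le(\sum x_i^2)^{p/2}$. For one profile, Chernoff's bound gives $\mathbb P(G>y)\le2e^{-y}$. Hence $\mathbb Ee^{G/3}\le\frac32\,2^{1/3}<e$, and (H2) follows by independence.

**Categorical variables.** A standardized linear form $X$ of $T$ satisfies $|X|\le p_{\min}^{-1/2}$. For complex $|z|\le\sqrt{p_{\min}}/2$ we have $|\mathbb Ee^{zX}-1|\le|z|^2\le1/4$, and so $|\log\mathbb Ee^{zX}|\le2|z|^2$. Cauchy's estimates give $|c_p(X)|\le2\,p!\,(2/\sqrt{p_{\min}})^{p-2}$, which yields the stated $\kappa$.

Agrawal [1] proves that $\mathbb Ee^{tG}\le(1-t)^{-d}$ for $0\le t<1$, for every sample size and every distribution on $d+1$ letters. This gives (H2). If $p_{\min}$ is of order $1/d$ and $d=n^{o(1)}$, cells of length $n^{o(1)}$ suffice, and then $\log N\sim\log n$.

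## 6. Comparison of the constants

The table gives leading terms per segment, in log-likelihood units. Its last line is the value obtained by stopping the construction of Section 4.3 at the first level and spending all of $L$ there.

| | $d\ll L$ | $d\gg L$ |
|---|---|---|
| Sufficient penalty of [7] | order $dL$ | order $dL$ |
| Sufficient penalty of [5], Gaussian means | $L$ | $d/2+\sqrt{dL}$ |
| Threshold $\beta(d,L)$ | $L/2$ | $d/2+\sqrt{dL/3}$ |
| Isolated outlying segments | $L/2$ | $d/2+\sqrt{dL/4}$ |

When $d\gg L$, counting partitions overestimates the excess over $d/2$ by a factor $\sqrt3$. A linear penalty calibrated just above the level of isolated outlying segments is too small: by Theorem 2.3, it produces polynomially many false change-points.

## 7. Conclusion

Under (H1), the overfit of likelihood segmentation depends on the family only through $d$, to the order considered here, and it is given by $\beta(d,L)$. The infinite sum in $\beta$ comes from the levels of a balanced binary tree of spurious segments.

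The scope of these results has three limits. The second-order thresholds and the law of the lengths concern data without change. We give no rate for the remainders. Finally, except for Gaussian means, the proofs rely on the lower bound on the cell length, and we make no claim about shorter cells.
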